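# Covariates Recover Ordinal Markov Random Fields from Win–Loss Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data often record only which of two items a judge favors, although the judge holds ordinal opinions on many dependent items. Chen, Chakraborty and Bhadra (2026) model these opinions by a covariate-dependent consecutive-ratio Markov random field. They show that, with at least three levels, reducing ratings to rankings loses Fisher information in every direction. We prove that covariates allow the reduction to be inverted, in two settings.

(a) Suppose each of $p$ items has its own independent continuous covariate, with positive slopes bounded away from zero. Suppose also that the parameters, the number of levels and the degree of the unknown graph are bounded. Then the divergence between two joint rating models is at most a constant, free of $p$, times the total divergence of $\lceil p/2\rceil$ win–loss bits. For large $p$, the minimax squared error from $n\ge p\log p$ single comparisons has order $p^2\log p/n$, exactly as when both ratings are recorded.

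(b) Suppose the graph is connected, there are at least three levels, and one continuous covariate is shared by all items. For node slopes outside finitely many hyperplanes, the win probability of a single pair determines the entire field, up to permuting items and reversing scales. So does any binary response that depends nontrivially on the ratings alone, even when that dependence is unknown. This second recovery can be exponentially ill-conditioned.

## 1 INTRODUCTION

Ratings and comparisons are the two usual forms of human feedback in recommender systems and in the alignment of language models. A vector of ratings shows how a judge's opinions on different items move together. A comparison is one bit about two items, and it does not reveal the level of either. Both usually come with covariates, which describe the judge, the items, or the way the items were presented.

Chen et al. (2026) place the two forms of data in one model. Ratings follow a consecutive-ratio Markov random field (CR–MRF) whose parameters are affine in covariates, and comparisons are functions of the ratings. Their Proposition 2 shows that, with three or more levels, even the complete weak ranking is strictly less informative than the ratings in every parameter direction. They quantify the loss for two independent items in an exponential race at equal rates. Two questions remain. Can the joint distribution of the ratings be recovered from comparisons at all? If it can, how many comparisons is a rating worth?

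Without covariates, a pair contributes one win probability, so a design that compares each item with one partner has fewer observable numbers than parameters. With a continuous covariate, the win probability becomes a curve. This curve is a ratio of two exponential sums, and its denominator is the normalizing constant of the field. If the ratio is in lowest terms, the curve determines the normalizing constant, which lists the weight of every rating vector. We develop this observation into answers to both questions.

### 1.1 Related Works

The CR–MRF is due to Suggala et al. (2017). Its relation to the comparison models of Bradley and Terry (1952) and Davidson (1970) is studied by Chen et al. (2026); see also Henderson (2022) for rankings of independent geometric variables. Shah et al. (2016) show that cardinal and ordinal measurements have the same minimax scaling in models with one utility per item and independent noise. That is the closest predecessor of our Theorem 2, where the target is instead a joint distribution with an unknown graph. Cherapanamjeri et al. (2025) show that pairwise choice probabilities do not identify correlated probit utilities, and they use choices among three items. Pukdee et al. (2026) study what a Bradley–Terry fit recovers from comparison data. For learning fields from complete observations, see Santhanam and Wainwright (2012) and Klivans and Meka (2017).

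Identification through covariates has a long history in econometrics. Examples are special regressors (Lewbel, 2000), used for paired comparisons by Song et al. (2026), misclassified binary responses (Hausman et al., 1998), and random-coefficient logit models (Fox et al., 2012). Standard results on latent classes use several indicators (Huang and Bandeen-Roche, 2004; Allman et al., 2009), or linearly independent component densities (Jiang and Tanner, 1999). A single bit offers neither. Our Theorem 3 is closer in spirit to Fefferman's (1994) recovery of a neural network from its output.

We borrow several ideas. Sinclair and Srivastava (2014) recover the partition function of a ferromagnet from its magnetization curve by ruling out common zeros, in order to prove computational hardness. Factorization of exponential sums goes back to Ritt (1927), and its link to Newton polytopes to Ostrowski (1975). Draisma et al. (2023) study the polynomials with fewest terms in an ideal. Lifting a set while preserving its short additive relations is standard in additive combinatorics (Tao and Vu, 2006). The count of design points in Proposition 1 follows Sontag (2002).

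### 1.2 Our Contributions

1. For bounded-degree fields with bounded parameters and monotone item-specific covariates, Theorem 1 reverses the data-processing inequality with a constant independent of $p$. Each item needs only one comparison partner, and no weak-dependence condition is imposed.
2. In the same class, Theorem 2 determines the minimax rate. A win–loss bit is worth a constant fraction of a rating, even for learning the dependence between items that are never compared with each other.
3. For shared covariates with separated slopes, Theorem 3 characterizes when one binary response identifies a latent categorical vector. Corollary 1 deduces global identification of a connected CR–MRF with at least three levels from one pair.
4. Proposition 1 shows that finitely many covariate values suffice for this identification, and that the inversion can be exponentially ill-conditioned.

## 2 BACKGROUND ON THE CR–MRF AND COMPARISON DATA

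Let $Y\in\mathcal Y=\{0,\dots,M\}^p$, with lower ratings preferred. Let $\phi(y)\in[0,1]^d$, where $d=pM+\binom p2$, collect the statistics
$$
\phi_{j,m}(y)=\mathbf 1(y_j\le m-1),\qquad \phi_{jk}(y)=(M-y_j)(M-y_k)/M^2,
$$
for $1\le m\le M$ and $j<k$. Given covariates $x\in\mathbb R^q$, the CR–MRF is
$$
p_\theta(y\mid x)\propto\exp\{\theta(x)^\top\phi(y)\},\qquad \theta(x)=\theta_0+\Theta_1x. \tag{1}
$$
No nonzero linear combination of the statistics is constant (Chen et al., 2026, proof of Proposition 2). The *graph* of $\theta$ joins $j$ and $k$ when $\theta_{jk}(x)$ is not identically zero.

A *response* is a function $r:\mathcal Y\to[0,1]$. It generates a bit $B$ with $\mathbb P(B=1\mid Y,x)=r(Y)$. Put $c(y)=\exp\{\theta_0^\top\phi(y)\}$ and $\lambda(y)=\Theta_1^\top\phi(y)$. The observable curve is
$$
W(x)=\mathbb P(B=1\mid x)=\frac{N(x)}{Z(x)}
=\frac{\sum_y r(y)c(y)e^{\lambda(y)^\top x}}{\sum_y c(y)e^{\lambda(y)^\top x}}. \tag{2}
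$$
The comparison of items $j$ and $k$ is the response
$$
r_{jk}(y)=\mathbf 1(y_j<y_k)+\tau\,\mathbf 1(y_j=y_k),
$$
where $\tau\in[0,1]$ is known. The value $\tau=0$ records strict wins, and $\tau=1/2$ is forced choice with ties broken by a fair coin. We write $B_{jk}$ and $W^\theta_{jk}$ for the bit and its curve.

## 3 INFORMATION RETAINED UNDER ITEM-SPECIFIC COVARIATES

### 3.1 The Model Class

Let item $j$ have a scalar covariate $x_j$, such as its price or prominence. Let $u\in[-1,1]^{q_0}$ describe the judge; it may be categorical or absent. We consider the case of (1) given by
$$
\theta_{j,m}(x,u)=\alpha_{j,m}+\beta_{j,m}x_j+\gamma_{j,m}^\top u,\qquad
\theta_{jk}(x,u)=\alpha_{jk}+\gamma_{jk}^\top u. \tag{3}
$$
Fix $M\ge1$, $\Delta\ge1$ and $L\ge2$. The class $\mathcal P_p$ consists of the coefficient vectors $\theta=(\alpha,\beta,\gamma)$ such that:

- every coefficient lies in $[-L,L]$;
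- every $\beta_{j,m}$ is at least $1/L$;
- the graph has maximum degree at most $\Delta$.

The graph and all coefficients are unknown. Slopes that do not vary with the level are allowed. The norm $\|\theta\|$ is Euclidean.

We assume that $u,x_1,\dots,x_p$ are independent, that each $x_j$ is supported on $[-1,1]$ with density at least $1/L$ there, and that the second-moment matrix of $(1,u)$ has eigenvalues at least $1/L$. In this section and its proofs, $C$ denotes positive constants depending only on $(M,\Delta,L,q_0,\tau)$.

A *covering design* is a set $H$ of ordered pairs of distinct items in which every item appears. A covering design needs only $\lceil p/2\rceil$ pairs.

### 3.2 A Reverse Data-Processing Inequality

Let $\mathrm{KL}_Y(\theta,\theta')$ and $\mathrm{KL}_{jk}(\theta,\theta')$ be the Kullback–Leibler divergences between the conditional laws of $Y$, and of $B_{jk}$, averaged over the covariates.

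**Theorem 1.** *For every $p\ge2$, every covering design $H$ and all $\theta,\theta'\in\mathcal P_p$,*
$$
\|\theta-\theta'\|^2+\mathrm{KL}_Y(\theta,\theta')
\le C\sum_{(j,k)\in H}\mathbb E\big(W^\theta_{jk}-W^{\theta'}_{jk}\big)^2
\le \frac C2\sum_{(j,k)\in H}\mathrm{KL}_{jk}(\theta,\theta').
$$

Fix a graph of degree at most $\Delta$ and an interior parameter on it. Letting $\theta'\to\theta$ gives
$$
\sum_{(j,k)\in H}\mathcal I_{B_{jk}}(\theta)\succeq C^{-1}\,\mathcal I_Y(\theta)
$$
for the Fisher information matrices. Thus $\lceil p/2\rceil$ bits, each from a different judge, carry a fixed fraction of the information in a complete rating vector, in every direction.

**Remark 1.** The design need not contain any edge of the graph. The curve of a pair reveals the marginal laws of its two items. The way the law of $Y_j$ responds to $x_k$ then reveals the joint law of $(Y_j,Y_k)$. The lower bound on the slopes cannot be removed. Without covariates, $\lceil p/2\rceil$ win probabilities cannot determine even the $pM$ node parameters.

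### 3.3 The Minimax Rate

Let $H$ be a covering design with $|H|\le p$. In the *comparison experiment*, each of $n$ independent judges receives a uniformly chosen pair from $H$. We record the pair, the covariates and the single bit $B_{jk}$.

**Theorem 2.** *There is an absolute constant $p_0$ such that, for $p\ge p_0$ and $n\ge p\log p$, the comparison experiment satisfies*
$$
\frac{p^2\log p}{Cn}\ \le\ \inf_{\hat\theta}\sup_{\theta\in\mathcal P_p}\mathbb E_\theta\|\hat\theta-\theta\|^2\ \le\ \frac{Cp^2\log p}{n}.
$$
*Both bounds also hold if each judge reports the two ratings $(Y_j,Y_k)$. The lower bound also holds if $\lceil n/p\rceil$ judges report all $p$ ratings.*

Discarding the rating levels therefore changes the minimax risk by at most a constant factor. The estimator in the proof is statistical, and we make no claim about its running time. The constants come from a compactness argument for two items and are not explicit.

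## 4 IDENTIFICATION UNDER SHARED COVARIATES

We now return to the unrestricted model (1). There may be just one covariate, such as the judge's age, acting on every parameter.

### 4.1 One Bit Identifies a Latent Vector

The next result does not use the Markov structure. Let $\mathcal Y=\prod_{j=1}^p\mathcal Y_j$, where each $\mathcal Y_j$ is finite with at least two elements, and put $K=|\mathcal Y|$. Let $c:\mathcal Y\to(0,\infty)$, $\lambda:\mathcal Y\to\mathbb R^q$ and $r:\mathcal Y\to[0,1]$ be arbitrary. Define $\pi(y\mid x)\propto c(y)e^{\lambda(y)^\top x}$, and define $W$ by (2).

A *short relation* is an identity
$$
\sum_{i=1}^\ell\lambda(y^i)=\sum_{i=1}^\ell\lambda(z^i),\qquad \ell\le K. \tag{4}
$$
The slopes are *separated* if, in every short relation and for every item $j$, the lists $(y^i_j)_i$ and $(z^i_j)_i$ agree up to order.

In the CR–MRF, fix any edge slopes. If two lists violate this condition, their totals of some $\phi_{j,m}$ differ, so (4) is a nontrivial affine constraint on the node slopes. Separation therefore holds for all node slopes outside a finite union of affine subspaces of codimension $q$. It places no condition on the intercepts.

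A nonempty set $I$ of items is *invisible* if $r$ does not depend on $y_I$ and, for every $x$, the block $Y_I$ is independent of the other items. The law of an invisible block has no effect on $W$, so it cannot be identified. With separated slopes, this is the only obstruction.

**Theorem 3.** *Suppose the slopes are separated and no set of items is invisible. Suppose that, on a nonempty open subset of $\mathbb R^q$,*
$$
W(x)=\sum_{k=1}^{K'}r'_k\,\pi'(k\mid x),\qquad \pi'(k\mid x)\propto c'_ke^{\lambda_k'^\top x},
$$
*where $K'\le K$, $c'_k>0$, and $\lambda'_k,r'_k$ are arbitrary. Then $K'=K$, and there is a bijection $\sigma:\mathcal Y\to\{1,\dots,K\}$ such that*
$$
\pi'(\sigma(y)\mid x)=\pi(y\mid x),\qquad r'_{\sigma(y)}=r(y)
$$
*for all $x$ and $y$.*

The competing model need not be separated, and need not have any product structure. For $p=1$, the theorem identifies a latent class model with multinomial logit weights and separated slopes from one nonconstant binary indicator.

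**Remark 2.** Some condition on the slopes is needed. Take $p=1$ and $\lambda=(0,1,2)$. The choices $c=(1,2,1)$, $r=(0,\tfrac12,1)$ and $c=(1,3,2)$, $r=(0,\tfrac13,1)$ both give $W(x)=e^x/(1+e^x)$. For $M\ge2$, node slopes that are constant across levels are never separated, so Theorem 3 does not cover that submodel.

### 4.2 Consequences for Comparisons

A *relabeling* of $\{0,\dots,M\}^p$ permutes the items and applies $m\mapsto M-m$ to some of them. The family (1) is closed under relabelings.

**Corollary 1.** *Let $p,M\ge2$, let $\theta$ have separated slopes, and let $\theta'$ be any parameter of (1) with the same $p$ and $M$. Curves are compared on a nonempty open set of covariate values.*

*(a) Suppose the graph of $\theta$ is connected and $r$ is nonconstant. If $(\theta',r')$ gives the same curve as $(\theta,r)$, then the two differ by a relabeling.*

*(b) In particular, if the graph of $\theta$ is connected and $W^{\theta'}_{12}=W^\theta_{12}$, then $\theta'$ and $\theta$ differ only by a relabeling of items $3,\dots,p$ and possibly the exchange $(y_1,y_2)\mapsto(M-y_2,M-y_1)$.*

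*(c) Let $p\ge3$ and let the graph of $\theta$ be arbitrary. If $W^{\theta'}_{jk}=W^\theta_{jk}$ along the edges of any one tree spanning the items, then $\theta'=\theta$.*

The ambiguities in (a) and (b) are unavoidable, since they leave the curve unchanged. Part (a) covers, for example, an overall approval that is an unknown function of unobserved attribute ratings.

### 4.3 Finite Designs and Conditioning

Let $D=(q+1)d$ be the number of parameters in (1).

**Proposition 1.** *Under the assumptions of Corollary 1(a), with $r$ known, the following hold.*

*(a) The Fisher information of $B$ for $\theta$ is positive definite under every bounded covariate distribution that has a density. It is singular under every distribution supported on fewer than $D$ points.*

*(b) For Lebesgue-almost every choice of $D+1$ covariate values, any $\theta'$ that matches $W$ at those values matches it everywhere.*

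*(c) Let $q=1$ and $h=\pi/\{2(\max\lambda-\min\lambda)\}$. There is a unit direction $v$ in the intercepts such that*
$$
\sup_{|x|\le1}|\partial_vW(x)|\le 8\sqrt d\;h^{-1}(1+h)^{2-d}.
$$

When the range of $\lambda$ is $O(p)$, the bound in (c) is $e^{-\Omega(p)}$. One pair and one shared covariate thus identify a large field but need not estimate it well.

## 5 CONCLUSIONS

In the covariate-dependent CR–MRF, the cost of replacing ratings by comparisons depends on the covariates. With monotone item-specific covariates and bounded degree and parameters, the cost is a constant factor, uniformly in the number of items. With a shared continuous covariate and separated slopes, one pair still identifies a connected field on three or more levels, although the inversion may be very unstable.

Three questions are left open: the dependence of the constant in Theorem 1 on $M$, whether the rate in Theorem 2 is attainable in polynomial time, and identification when shared slopes are constant across levels. All proofs are in the supplementary material below.

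# SUPPLEMENTARY MATERIAL

## S.1 Exponential Sums and the Two-Item Model

### S.1.1 Algebraic Facts

For distinct $\mu\in\mathbb R^q$, the functions $e^{\mu^\top x}$ and $x_ve^{\mu^\top x}$, $1\le v\le q$, are linearly independent on every nonempty open set. Identities between exponential sums can therefore be read coefficient by coefficient.

The exponents of finitely many exponential sums generate a free abelian group of finite rank. The sums thus lie in a ring of real Laurent polynomials. This ring has unique factorization, and its units are the nonzero monomials.

For a nonzero exponential sum or Laurent polynomial $F$, let $\operatorname{Newt}F$ be the convex hull of its exponents. Let $\operatorname{in}_wF$ be the sum of the terms whose exponents maximize $w^\top\mu$. Since the ring has no zero divisors,
$$
\operatorname{in}_w(FG)=\operatorname{in}_wF\cdot\operatorname{in}_wG,\qquad
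\operatorname{Newt}(FG)=\operatorname{Newt}F+\operatorname{Newt}G. \tag{S1}
$$
If $F$ divides $G$ and every exponent of $G$ occurs in $F$, then $G$ is a scalar multiple of $F$. Indeed, for $G\ne0$, (S1) forces $\operatorname{Newt}(G/F)=\{0\}$.

**Lemma S1.** *Let $W$ have the form (2). Let $T$ be an injective map from the states to an integer lattice such that*
$$
\lambda(y)+\lambda(y')=\lambda(z)+\lambda(z')\iff T(y)+T(y')=T(z)+T(z').
$$
*Suppose $Z^*=\sum_yc(y)t^{T(y)}$ and $N^*=\sum_yr(y)c(y)t^{T(y)}$ are coprime. Perturb $\log c$, $\lambda$ and $r$ in directions $f_0$, $(f_1,\dots,f_q)$ and $\dot r$. If the derivative of $W$ vanishes on an open set, then $f_0,\dots,f_q$ are constant and $\dot r=0$.*

*Proof.* Write $\dot Z=Z_0+\sum_vx_vZ_v$ and $\dot N=N_0+\sum_vx_vN_v$. Here $Z_v$ has coefficients $f_vc$, and $N_v$ has coefficients $rf_vc$, except that $N_0$ has coefficients $(rf_0+\dot r)c$.

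The identity $\dot NZ=N\dot Z$ gives $N_vZ=NZ_v$ for $0\le v\le q$. By the assumption on $T$, the corresponding Laurent polynomials satisfy $N_v^*Z^*=N^*Z_v^*$. Coprimality implies that $Z^*$ divides $Z_v^*$, so $Z_v^*$ is a scalar multiple of $Z^*$. Hence each $f_v$ is constant. Then $N_0^*=f_0N^*$, which gives $\dot r=0$. ∎

### S.1.2 Stable Recovery of Two Items

Let $\omega=(c,b_1,b_2)$, where $c$ is a positive probability mass function on $\{0,\dots,M\}^2$ and $b_1,b_2$ are strictly increasing sequences with $b_i(0)=0$. These parameters form a relatively open convex set. For $x\in[-1,1]^2$, define
$$
\pi_\omega(m,m'\mid x)\propto c(m,m')\,e^{b_1(m)x_1+b_2(m')x_2}.
$$
Let $W_\omega(x)$ be the curve of the comparison $r_{12}$, and let $\mu_\omega(x)$ list the two marginal distributions.

**Lemma S2.** *For every compact set of parameters there is a constant $C$ such that, for all $\omega,\tilde\omega$ in that set,*
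$$
\|\omega-\tilde\omega\|^2\le C\int_{[-1,1]^2}(W_\omega-W_{\tilde\omega})^2\,dx, \tag{S2}
$$
$$
\|\omega-\tilde\omega\|^2\le C\Big\{\sum_{i=1}^2\|b_i-\tilde b_i\|^2+\int_{[-1,1]^2}\|\mu_\omega-\mu_{\tilde\omega}\|^2\,dx\Big\}. \tag{S3}
$$

*Proof.* It suffices to show that the smooth maps $\omega\mapsto W_\omega$ and $\omega\mapsto(b_1,b_2,\mu_\omega)$ are injective and have injective differentials. To see this, suppose an inequality fails along a sequence of pairs of distinct parameters. By compactness and injectivity, a subsequence of pairs converges to a single point. The normalized differences then have a limit point, which is a unit vector in the kernel of the differential.

*The win curve.* The terms of $N$ correspond to the states $m<m'$, together with the diagonal if $\tau>0$. The terms of $Z-N$ correspond to $m>m'$, together with the diagonal if $\tau<1$.

For $w\ne0$, the form $\operatorname{in}_wN$ is a monomial in each of these cases:

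- If $w_1>0$ and $w_2\ge0$, a maximizer has the largest available $m$, which forces $m'=M$.
- If $w_2<0$ and $w_1\le0$, a maximizer has the smallest available $m'$, which forces $m=0$.
- If $w_1<0<w_2$, the only maximizer is $(0,M)$.

Exchanging the coordinates shows that $\operatorname{in}_w(Z-N)$ is a monomial when $w_2>0,\ w_1\ge0$, when $w_1<0,\ w_2\le0$, and when $w_2<0<w_1$. The six cases cover every $w\ne0$.

If $G$ is not a monomial, its Newton polygon has an edge, so $\operatorname{in}_wG$ is not a monomial for some $w\ne0$. By (S1), $G$ cannot divide both $N$ and $Z-N$. Thus $N$ and $Z$ are coprime in every Laurent ring of exponential sums that contains them.

Now suppose $W_\omega=W_{\tilde\omega}$. Then $N/Z=\tilde N/\tilde Z$, and both fractions are in lowest terms, so $\tilde Z$ is a monomial times $Z$. Both sums have $(0,0)$ as their coordinatewise smallest exponent, and both equal one at $x=0$. Hence $\tilde Z=Z$. Reading off exponents and coefficients gives $\tilde\omega=\omega$.

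For the differential, apply Lemma S1, with $T$ giving the coordinates of the exponents in a basis of the group they generate. A tangent vector in the kernel has $\dot c/c$, $\dot b_1$ and $\dot b_2$ constant. The normalizations force all three to vanish.

*The marginals.* The second marginal at $x=0$ gives the column sums of $c$. Together with $b_2$, these determine $Z(0,x_2)$. Multiplying the first marginal by this function gives
$$
\sum_{m'}c(m,m')e^{b_2(m')x_2}
$$
for each $m$, and linear independence determines $c$.

Likewise, a tangent vector in the kernel has $\dot b_1=\dot b_2=0$, and $\dot c$ has zero column sums. So $\dot Z(0,x_2)=0$, and $\sum_{m'}\dot c(m,m')e^{b_2(m')x_2}=0$ for each $m$. Hence $\dot c=0$. ∎

## S.2 Proofs

### S.2.1 Proof of Theorem 1

Let $G$ be the union of the graphs of $\theta$ and $\theta'$. It has degree at most $2\Delta$. Consider any model on the segment between $\theta$ and $\theta'$, at any covariate value. The conditional law of one or two items given all the others has every probability at least $1/C$. By averaging, so does their marginal law.

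*Step 1: single items.* Fix $j\ne k$, and condition on $u$ and on all $x_l$ with $l\notin\{j,k\}$. Up to a factor independent of $y$, the covariate $x_j$ enters the weight of $y$ through $\exp\{-x_jb_j(y_j)\}$, where $b_j(m)=\sum_{l\le m}\beta_{j,l}$. Summing out the other items shows that $(Y_j,Y_k)$ has law
$$
\pi_\omega(\cdot\mid -x_j,-x_k),\qquad \omega=(c,b_j,b_k),
$$
where $c$ is its law at $x_j=x_k=0$. The parameter $\omega$ lies in a compact set that does not depend on $p$ or on the conditioning values. On this set, $\pi_\omega$ is Lipschitz in $\omega$, uniformly in $(x_j,x_k)$.

For each item $j$, choose a pair $e(j)\in H$ that contains it, and put
$$
\delta_j=\mathbb E\big(W^\theta_{e(j)}-W^{\theta'}_{e(j)}\big)^2.
$$
Let $\mu_j,\mu_j'$ be the conditional laws of $Y_j$ in the two models. Apply (S2) to the pair $e(j)$, use the lower bound on the covariate densities, and average over the conditioning values. This gives
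$$
\|b_j-b_j'\|^2+\mathbb E\|\mu_j-\mu_j'\|^2\le C\delta_j. \tag{S4}
$$

*Step 2: all pairs.* Let $\mu_{jk},\mu_{jk}'$ be the conditional laws of $(Y_j,Y_k)$, for any $j\ne k$. Apply (S3) to this pair, average in the same way, and use (S4). We obtain
$$
\mathbb E\|\mu_{jk}-\mu_{jk}'\|^2\le C(\delta_j+\delta_k).
$$
Let $\phi_G$ contain the node statistics and the statistics of the edges of $G$. Let $\bar\phi,\bar\phi'$ be its conditional means in the two models. Since $G$ has bounded degree,
$$
\mathbb E\|\bar\phi-\bar\phi'\|^2\le C\sum_j\delta_j. \tag{S5}
$$

*Step 3: a variance bound.* We claim that every model on the segment satisfies
$$
\operatorname{Var}(\eta^\top\phi_G)\ge\|\eta\|^2/C\qquad\text{for all }\eta. \tag{S6}
$$

Color the edges of $G$ with at most $C$ colors, so that edges of the same color neither share an endpoint nor are joined by an edge. Fix a color and condition on all items outside its edges. The remaining pairs are independent, and $\eta^\top\phi_G$ is a constant plus a sum of functions of these pairs. The function for edge $jk$ has mixed difference $\eta_{jk}/M^2$. Its conditional variance is therefore at least $\eta_{jk}^2/C$. The law of total variance, summed over the colors, gives
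$$
\operatorname{Var}(\eta^\top\phi_G)\ge\|\eta^{\rm edge}\|^2/C.
$$

Repeat this argument with a proper coloring of the vertices. The function for item $j$ has successive differences $-\eta_{j,m}+O(\sum_k|\eta_{jk}|)$. Hence
$$
\operatorname{Var}(\eta^\top\phi_G)\ge\|\eta^{\rm node}\|^2/C-C\|\eta^{\rm edge}\|^2.
$$
The two bounds imply (S6).

*Step 4: conclusion.* Fix the covariates, and let $\eta=\theta(x,u)-\theta'(x,u)$. The sum of the two directed divergences between the rating laws is
$$
\eta^\top(\bar\phi-\bar\phi')=\int_0^1\operatorname{Var}_s(\eta^\top\phi_G)\,ds\ge\|\eta\|^2/C,
$$
where $s$ parameterizes the segment. By Cauchy–Schwarz, $\|\eta\|\le C\|\bar\phi-\bar\phi'\|$. Each divergence is therefore at most $C\|\bar\phi-\bar\phi'\|^2$.

The second-moment matrix of $(1,u,x_j)$ is bounded below, so $\mathbb E\|\eta\|^2\ge\|\theta-\theta'\|^2/C$. Each pair of $H$ is chosen as $e(j)$ at most twice. Averaging over the covariates and applying (S5) proves the first inequality of the theorem. The second is Pinsker's inequality. ∎

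### S.2.2 Proof of Theorem 2

We use a consequence of Hoeffding's lemma. If the log-likelihood ratio of two laws ranges over an interval of length $a$, their Kullback–Leibler divergence is at most $a^2/8$.

*Upper bound.* Let $h(\theta,\theta')$ be the Hellinger distance between the laws of one observation. Theorem 1 and $|H|\le p$ give $h^2\ge\|\theta-\theta'\|^2/(Cp)$. Data processing and Hoeffding's lemma give $h^2\le C\|\theta-\theta'\|_1^2$. Since $\theta-\theta'$ has at most $Cp$ nonzero coordinates,
$$
\frac{\|\theta-\theta'\|^2}{Cp}\le h^2(\theta,\theta')\le Cp\,\|\theta-\theta'\|^2. \tag{S7}
$$

A Hellinger ball of radius $\varepsilon$ in $\mathcal P_p$ thus lies in a Euclidean ball of radius $C\sqrt p\,\varepsilon$. There are at most $p^{\Delta p}$ graphs, each giving a coordinate subspace of dimension at most $Cp$. Within one subspace, the ball can be covered by $(Cp)^{Cp}$ sets of Euclidean diameter $\varepsilon/(C\sqrt p)$. By (S7), we may arrange that these sets have Hellinger diameter at most $\varepsilon/2$.

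We now apply the Le Cam–Birgé theorem (Le Cam, 1973; Birgé, 1983; see Polyanskiy and Wu, 2025, Chapter 32). It states the following. Suppose every Hellinger ball in a model can be covered by $e^A$ balls of half the radius, where $A\ge1$. Then some model-valued estimator based on $n$ independent observations has expected squared Hellinger error $O(A/n)$, uniformly over the model.

Here $A\le Cp\log p$, so (S7) gives risk at most $Cp^2\log p/n$. The same bound holds when both ratings are reported, because the bit can be simulated from them.

*Lower bound.* Put $\ell=\lfloor p/2\rfloor$. At most $2^\ell\lfloor\ell/2\rfloor!$ permutations of $\{1,\dots,\ell\}$ agree with a given permutation in more than $\ell/2$ places. For $p\ge p_0$, greedy selection therefore gives a family $\mathcal S$ of permutations that differ pairwise in at least $\ell/2$ places, with $\log|\mathcal S|\ge p\log p/C$.

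For $\sigma\in\mathcal S$ and $0<\delta\le1$, define $\theta^\sigma$ by setting
$$
\beta_{j,m}=1\ \text{ for all } j,m,\qquad \alpha_{j,\ell+\sigma(j)}=\delta\ \text{ for } j\le\ell,
$$
and all other coefficients to zero. These parameters lie in $\mathcal P_p$, and their pairwise squared distances are at least $\ell\delta^2$.

Let $\theta^0$ be the same parameter with $\delta=0$. Under both $\theta^\sigma$ and $\theta^0$, the matched blocks are independent, and each has divergence at most $\delta^2/8$. Any two ratings involve at most two blocks. Thus $n$ bits, $n$ pairs of ratings, or $\lceil n/p\rceil$ complete vectors have divergence at most $n\delta^2$ from their law under $\theta^0$.

Choose $\delta^2$ to be a sufficiently small constant multiple of $p\log p/n$. Then $\delta\le1$ and $n\delta^2\le\frac14\log|\mathcal S|$. Fano's inequality gives risk at least $\ell\delta^2/C$ in all three experiments. ∎

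### S.2.3 Proof of Theorem 3

Separation implies that the $\lambda(y)$ are distinct. Merge competing classes with equal $\lambda'_k$, adding their weights and taking the weighted average of their responses. The proof will show that at least $K$ classes remain, so that no merging occurred.

*Step 1: integer exponents.* Let $V$ be the rational vector space of functions $f:\mathcal Y\to\mathbb Q$ that satisfy $\sum_if(y^i)=\sum_if(z^i)$ for every short relation (4). By separation, $V$ contains every indicator $\mathbf 1(y_j=m)$. Choose integer-valued functions $g=(g_1,\dots,g_e)$ in $V$ that span $V$ together with these indicators, and set
$$
T(y)=\big((\mathbf 1(y_j=m))_{j,m},\ g(y)\big).
$$
The equations defining $V$ are rational, and each coordinate of $\lambda$ solves them. Hence $\lambda(y)=\Lambda T(y)$ for a real matrix $\Lambda$. Two lists of equal length at most $K$ therefore have equal $\lambda$-sums if and only if they have equal $T$-sums.

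Introduce variables $t_{j,m}$ and $\xi=(\xi_1,\dots,\xi_e)$, and write $\mathbf t$ for all of them together. Define
$$
Z^*=\sum_yc(y)\,\mathbf t^{T(y)}=\sum_yc(y)\,\xi^{g(y)}\prod_jt_{j,y_j},\qquad
N^*=\sum_yr(y)c(y)\,\mathbf t^{T(y)}.
$$

*Step 2: $N^*$ and $Z^*$ are coprime.* Suppose they have a common prime factor $G$ in the Laurent ring. That ring is a localization of the polynomial ring in the $t_{j,m}$ over $\mathbb R[\xi^{\pm1}]$. We may therefore take $G$ in this polynomial ring and write $Z^*=GF$ and $N^*=GF'$ there.

Both $Z^*$ and $N^*$ are homogeneous of degree one in each group of variables $(t_{j,m})_m$. So $G$ is homogeneous of degree one in the groups of some set $I$ of items, and does not involve the other groups. Comparing coefficients gives
$$
c(y)\xi^{g(y)}=G_{y_I}F_{y_{I^c}},\qquad r(y)c(y)\xi^{g(y)}=G_{y_I}F'_{y_{I^c}}.
$$
The first identity shows that all $G_{y_I}$ and $F_{y_{I^c}}$ are units of $\mathbb R[\xi^{\pm1}]$. In particular $I\ne\varnothing$, since $G$ is not a unit.

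Substitute for $\mathbf t$ the coordinatewise exponential of $\Lambda^\top x$. The first identity then shows that $Y_I$ and $Y_{I^c}$ are independent for every $x$. Dividing the second identity by the first shows that $r$ does not depend on $y_I$. So $I$ is invisible, a contradiction.

*Step 3: lifting the competitor.* Equality of the curves means that
$$
\sum_{y,k}c(y)c'_k\{r(y)-r'_k\}\,e^{(\lambda(y)+\lambda'_k)^\top x}=0. \tag{S8}
$$
Form a multigraph on the competing classes, with one edge between $k\ne l$ for each coincidence
$$
\lambda(y)+\lambda'_k=\lambda(z)+\lambda'_l. \tag{S9}
$$
Choose a connected component $\mathcal C$, a root $k_0\in\mathcal C$ and a spanning tree of $\mathcal C$. Set $T'_{k_0}=0$, and define integer vectors $T'_k$ along the tree by requiring
$$
T(y)+T'_k=T(z)+T'_l \tag{S10}
$$
on each tree edge.

Every other edge closes a cycle of length at most $K'\le K$. Summing (S9) around that cycle gives a short relation, which $T$ respects. So (S10) holds on every edge of $\mathcal C$. Induction along the tree also gives
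$$
\lambda'_k=\lambda'_{k_0}+\Lambda T'_k.
$$
Consequently the $T'_k$ are distinct, and (S9) and (S10) are equivalent for $k,l\in\mathcal C$.

Terms of (S8) from different components have different exponents. Therefore the Laurent polynomials
$$
Z'=\sum_{k\in\mathcal C}c'_k\,\mathbf t^{T'_k},\qquad N'=\sum_{k\in\mathcal C}r'_kc'_k\,\mathbf t^{T'_k}
$$
satisfy $N^*Z'=N'Z^*$. By Step 2, there is a nonzero Laurent polynomial $R$ with
$$
Z'=RZ^*,\qquad N'=RN^*. \tag{S11}
$$
It remains to prove that $R$ is a monomial.

*Step 4: the exponents of $Z'$.* Put $P=\operatorname{Newt}Z^*$ and $Q=\operatorname{Newt}R$. For a box $\prod_j\mathcal A_j\subseteq\mathcal Y$, sum the coordinates $(j,m)$ with $m\in\mathcal A_j$. This linear functional is maximized over $T(\mathcal Y)$ exactly on the box. In particular, every $T(y)$ is a vertex of $P$. States that differ in one item, which we call *neighbors*, span an edge of $P$.

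Let $\mathcal N_y$ be the open cone of functionals maximized on $P$ only at $T(y)$. A generic $w\in\mathcal N_y$ exposes a vertex of $P+Q$, equal to $T(y)$ plus a vertex of $Q$. Different states $y$ give different vertices of $P+Q$.

Since $P+Q=\operatorname{Newt}Z'$ and $Z'$ has at most $K$ terms, each $y$ gives exactly one vertex,
$$
T'(y)=T(y)+\rho(y),
$$
and these are all the exponents of $Z'$. Every vertex of $Q$ equals some $\rho(y)$. By continuity, $\rho(y)$ maximizes on $Q$ every functional for which $T(y)$ is maximal on $P$. Thus, for every $w$, the exponents of $\operatorname{in}_wZ'$ are exactly the $T'(y)$ for which $T(y)$ is $w$-maximal.

Let $y,z$ be neighbors that differ in item $j$. The functionals exposing their edge form an open subset of the hyperplane orthogonal to $T(y)-T(z)$. Each of them is orthogonal to $\rho(y)-\rho(z)$. Hence
$$
T'(y)-T'(z)=\kappa\{T(y)-T(z)\} \tag{S12}
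$$
for a scalar $\kappa$. Evaluating a functional in $\mathcal N_y$ shows that $\kappa\ge1$. The coordinate $(j,y_j)$ shows that $\kappa$ is an integer.

Sum (S12) around a square in items $j$ and $k$, and read a coordinate of item $j$. This shows that parallel $j$-edges have the same $\kappa$. Summing around three levels of item $j$ shows that $\kappa$ does not depend on the pair of levels. We may therefore write $\kappa=\kappa_j$.

*Step 5: every $\kappa_j$ equals one.* Since $\{j\}$ is not invisible, one of two cases occurs.

Suppose first that $r(y)\ne r(z)$ for some neighbors $y,z$ that differ in item $j$. Let $w$ expose their edge. Write $Z^*_w,N^*_w$ for the parts of $Z^*,N^*$ supported on this edge, and $R_w=\operatorname{in}_wR$. By (S11), both $R_wZ^*_w$ and $R_wN^*_w$ are supported on $\{T'(y),T'(z)\}$.

Because $r(y)\ne r(z)$, the monomial $\mathbf t^{T(z)}$ is a linear combination of $Z^*_w$ and $N^*_w$. So $\mathbf t^{T(z)}R_w$ is supported on the same two points. It contains the exponent $T(z)+\rho(y)$, which differs from $T'(y)$ and must therefore equal $T'(z)$. Thus $\rho(y)=\rho(z)$ and $\kappa_j=1$.

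Otherwise, $Y_j$ is dependent on the other items at some $x$. Since $\pi(\cdot\mid x)$ is positive, it has a cross-ratio different from one on some square. In this square, item $j$ takes levels $m_0,m_1$, an item $k$ takes levels $m_0',m_1'$, and the other items are fixed.

Let $w$ expose the square. Give $\xi$ the positive values associated with this $x$ in Step 2. Set $t_{j,m_1}=s$, $t_{k,m_1'}=t$, and all other $t_{l,m}$ equal to one. Then $\operatorname{in}_wZ^*$ becomes
$$
a_{00}+a_{10}s+a_{01}t+a_{11}st,\qquad a_{00}a_{11}\ne a_{10}a_{01},
$$
with positive coefficients. By (S12), $\operatorname{in}_wZ'$ becomes a monomial times
$$
a'_{00}+a'_{10}s^{\kappa_j}+a'_{01}t^{\kappa_k}+a'_{11}s^{\kappa_j}t^{\kappa_k}, \tag{S13}
$$
also with positive coefficients.

The first polynomial divides the second in the Laurent ring. So (S13) vanishes along
$$
t(s)=-\frac{a_{00}+a_{10}s}{a_{01}+a_{11}s}
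$$
for small $s\ne0$, and hence also at $s=0$. Both $t(0)$ and $t'(0)$ are nonzero. If $\kappa_j\ge2$, the derivative of (S13) along this curve at zero is
$$
a'_{01}\kappa_k\,t(0)^{\kappa_k-1}t'(0)\ne0,
$$
a contradiction. Thus $\kappa_j=1$ in this case too.

*Step 6: conclusion.* The function $\rho$ agrees on all neighbors, so it is constant and $R$ is a monomial. The component $\mathcal C$ has $K$ classes, so it contains every competing class.

Matching terms in (S11) gives a bijection $\sigma$ for which $c'_{\sigma(y)}/c(y)$ and $\lambda'_{\sigma(y)}-\lambda(y)$ are constant, and $r'_{\sigma(y)}=r(y)$. The two constants cancel when the weights are normalized. ∎

### S.2.4 Proof of Corollary 1

We first prove a rigidity statement. Suppose a bijection $\sigma$ of $\mathcal Y$ satisfies $p_{\theta'}(\sigma(y)\mid x)=p_\theta(y\mid x)$ for all $x$ and $y$. We claim that $\sigma$ permutes the items and acts on each by a permutation $\sigma_j$ of its levels.

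The function $\lambda'\circ\sigma-\lambda$ is constant. By separation,
$$
f(z)=\mathbf 1\{(\sigma^{-1}z)_j=m\}
$$
therefore respects every short relation of $\lambda'$. For two items $k\ne l$, the mixed unit difference of $\lambda'$ is the same at all positions, by the form of $\phi$. Equality of two such differences is a relation of length $4\le K$. So the mixed unit difference of $f$ is a constant integer $b$.

Since $M\ge2$, we can sum over a $2\times2$ block of unit squares. The result is $4b$, and it is also a signed sum of four values of $f$, of absolute value at most two. Hence $b=0$.

Thus $f$ is a sum of functions of single items. It takes exactly two values, so it depends on exactly one item. For fixed $j$, the $M+1$ functions obtained by varying $m$ indicate disjoint nonempty events. They must all depend on the same item $\bar\jmath$, and each selects one of its levels. The map $j\mapsto\bar\jmath$ is injective because $\sigma$ is a bijection. This proves the claim.

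*(a)* In a connected graph, no proper nonempty block is independent of its complement for every $x$. The full set of items is not invisible because $r$ is nonconstant. Theorem 3 therefore supplies a bijection $\sigma$ as above.

Let $k$ be adjacent to $j$ in the graph. Comparing mixed differences of log-probabilities gives
$$
\theta_{jk}(x)=\theta'_{\bar\jmath\bar k}(x)\,\{\sigma_j(m+1)-\sigma_j(m)\}\{\sigma_k(1)-\sigma_k(0)\}
$$
for every $m<M$. The left side is nonzero for some $x$, so $\sigma_j$ has constant increments. It is therefore the identity or the reversal.

*(b)* The bijection preserves $r_{12}$, which depends exactly on items 1 and 2. It must therefore fix or exchange these items. We have
$$
\sum_{y_2}r_{12}(y)=M-y_1+\tau,\qquad \sum_{y_1}r_{12}(y)=y_2+\tau. \tag{S14}
$$
These sums force both level maps to be the identity if the items are fixed, and the reversal if they are exchanged.

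*(c)* Consider convex combinations $\sum_ew_er_e$ of the comparisons along the tree. Outside finitely many proper linear subspaces of weights, the combination depends on every item. No set is then invisible, and Theorem 3 gives a bijection $\sigma_w$.

The constant $\lambda'\circ\sigma_w-\lambda$ equals the difference between the averages of $\lambda'$ and $\lambda$. The values of $\lambda'$ are distinct, so $\sigma_w=\sigma$ does not depend on $w$. Varying $w$ shows that $\sigma$ preserves every $r_e$.

The induced permutation of items therefore fixes each edge of the tree as a set. On a tree with at least three vertices, such a permutation is the identity. By (S14), all level maps are the identity too. The two conditional distributions agree, and minimality of $\phi$ gives $\theta'=\theta$. ∎

### S.2.5 Proof of Proposition 1

*(a)* Since $r$ is nonconstant, $0<W<1$. The information in a direction $v$ is
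$$
\mathbb E\big[(\partial_vW)^2/\{W(1-W)\}\big].
$$
If this vanishes under a distribution with a density, the analytic function $\partial_vW$ vanishes identically. Steps 1 and 2 of Section S.2.3 verify the hypotheses of Lemma S1. The perturbations of $\log c$ and $\lambda$ are therefore constant on $\mathcal Y$, and minimality of $\phi$ gives $v=0$.

For the second assertion, each covariate value contributes a matrix of rank at most one.

*(b)* Put $F(\theta',x)=W^{\theta'}(x)-W^\theta(x)$. Suppose $F(\theta',\cdot)\not\equiv0$ but $F(\theta',x_i)=0$ for $i=1,\dots,D+1$. By analyticity, for each $i$ there are a multi-index $a_i$ and a coordinate $v_i$ such that
$$
\partial_x^{a_i}F(\theta',x_i)=0,\qquad \partial_{x_{v_i}}\partial_x^{a_i}F(\theta',x_i)\ne0.
$$
There are countably many choices of these indices. For each choice, the implicit function theorem shows that the admissible points $(\theta',x_1,\dots,x_{D+1})$ form a smooth manifold of dimension
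$$
D+(D+1)(q-1)<(D+1)q.
$$
Its projection onto $(x_1,\dots,x_{D+1})$ has measure zero.

*(c)* Center $\lambda$ at the midpoint of its range, which leaves $W$ unchanged. For complex $x$ with $|\operatorname{Im}x|\le h$, every term of $Z(x)$ has argument in $[-\pi/4,\pi/4]$. Thus
$$
|Z(x)|\ge Z(\operatorname{Re}x)/\sqrt2.
$$
For a unit vector $v$, we have $\partial_vW=\operatorname{Cov}_x(r,v^\top\phi)$ and $|v^\top\phi|\le\sqrt d$. Hence $\partial_vW$ extends analytically to this strip, where it is bounded by $(\sqrt2+2)\sqrt d\le4\sqrt d$.

The strip contains the Bernstein ellipse with parameter $\varrho=h+\sqrt{1+h^2}\ge1+h$. A function that is analytic and bounded by $A$ in that ellipse differs on $[-1,1]$ from its Chebyshev truncation of degree $k$ by at most $2A\varrho^{-k}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2).

Take $k=d-2$. The truncation is linear in $v\in\mathbb R^d$ and has only $d-1$ coefficients, so it vanishes for some unit vector $v$. This vector satisfies the stated bound. ∎
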